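\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbf B}
\newcommand{\T}{\mathbf T}
\newcommand{\dd}{\mathbf d}
\newcommand{\ee}{\mathbf e}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Primal Characterizations of Linear and Nonlinear Error Bounds for Composite-convex Inequalities without Metric Regularity}
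\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study local error bounds for an inequality $f(g(x))\le0$ in Banach spaces, where $f$ is convex and $g$ is continuously differentiable. Wei, Th\'era and Yao expressed the error bound modulus through Bouligand tangent cones, directional derivatives and the Hausdorff--Pompeiu excess, assuming that $g$ is metrically regular and $f$ is continuous at the reference point. We show that either assumption alone, or a condition weaker than each, gives an exact primal formula. We then treat nonlinear error bounds with an arbitrary concave gauge $\theta$. For continuous $f$, we obtain an exact primal formula which is valid for all inner mappings of class $C^{1,\omega}$ if and only if $\int_0^1\theta'(t\omega(t))\omega'(t)\,dt<\infty$. For H\"older error bounds with exponent $q$ and mappings of class $C^{1,\nu}$, this means $q(1+\nu)>1$.
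\end{abstract}

\section{Introduction}

Our purpose is to determine when error bounds for a composite-convex inequality can be read from tangent cones at points of its solution set. Linear error bounds originate with Hoffman \cite{Hof}, and H\"older error bounds with {\L}ojasiewicz \cite{Loj}. Both are standard tools in sensitivity and convergence analysis (cf.\ \cite{Pang}). Other rates, such as $s\log(1/s)$, occur in conic feasibility problems \cite{LLP}.

Criteria that use only points of the solution set were first developed for convex data. In 1998 Lewis and Pang \cite{LP} gave such criteria in terms of normal cones and directional derivatives. In 2009 Zheng and Ng \cite{ZN} obtained dual criteria for subsmooth multifunctions. In 2014 Wei, Yao and Zheng \cite{WYZ} characterized convex error bounds by tangent cones, and in 2019 Shen, Yao and Zheng \cite{SYZ} studied calmness and Abadie conditions with convexity replaced by the Shapiro contact property.

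The work closest to ours is that of Wei, Th\'era and Yao \cite{WTY}. Let $g:\X\to\Y$ be a $C^1$ mapping between Banach spaces and let $f$ be a proper lower semicontinuous convex function on $\Y$. Put $S_f=\{f\le0\}$, $\cS=g^{-1}(S_f)$, and let $\bar x\in\cS$. By \cite[Theorem 4.4]{WTY}, the local error bound modulus is
\begin{equation}\label{old}
\tau(\cS,\bar x)=\limsup_{a\to\bar x,\ a\in\bd\cS}
\ee\big(\{h:\dd^+f(g(a),\nabla g(a)h)\le1\},\ \nabla g(a)^{-1}(\T(S_f,g(a)))\big),
\end{equation}
provided that
\begin{center}
(H1) $g$ is metrically regular around $\bar x$;\\
(H2) $g(\bar x)\in\inte(\dom f)$;\qquad (H3) $\bd S_f\subseteq f^{-1}(0)$.
\end{center}
Assumption (H1) says that $\nabla g(\bar x)$ is surjective. It excludes, for instance, every finite system with more constraints than unknowns. It is also assumed in the later dual characterization \cite[Theorem 3.4]{WTY2}. In finite dimensions, necessary conditions in terms of tangent cones are known without it; see Li, Meng and Yang \cite{LMY} and Han \cite{Han}. Nonlinear error bounds are mostly studied through slopes and subdifferentials at points outside the solution set (cf.\ \cite{CK}). Conditions at solution points were given by Studniarski and Ward \cite{SW} for weak sharp minima of higher order in $\R^n$.

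We improve \cite[Theorem 4.4]{WTY} in two respects, in arbitrary Banach spaces. First, we remove (H1) and (H3) and weaken (H2) (Theorem \ref{linear}). In particular, under (H2) alone, \eqref{old} holds whenever its left side is finite. It holds in all cases once its second set is replaced by $\T(\cS,a)$.

Second, under (H2) alone, we give an exact primal formula for error bounds
\[
\dd(x,\cS)\le\tau\,\theta\big([f(g(x))]_+\big)
\]
with any concave gauge $\theta$ (Theorem \ref{nonlinear}). It requires an integral condition linking $\theta$ with the modulus of continuity $\omega$ of $\nabla g$. For every pair $(\theta,\omega)$ that violates the condition, we construct a counterexample with $\X=\R^2$ and $\Y=\R^3$ (Theorem \ref{sharp}).

In \cite{WTY}, metric regularity supplies the Shapiro property of $\cS$. We derive this property from the error bound itself, and we find exactly when this is possible.

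Section 2 fixes notation and states two known lemmas. Section 3 relates error bounds to the Shapiro property. Section 4 contains the characterizations, the proof of sharpness and examples. Section 5 concludes.

\section{Preliminaries}

All spaces are real Banach spaces, and products carry the sum norm unless stated otherwise. We write $\B_\X$ for the closed unit ball, $\B(x,\delta)$ for an open ball, and $s_+=\max\{s,0\}$. The \emph{excess} of $C$ beyond $D$ is $\ee(C,D)=\sup_{x\in C}\dd(x,D)$. In upper limits as $a\to\bar x$ the value $a=\bar x$ is allowed, and empty suprema of nonnegative quantities are zero.

For a closed set $A$ and $a\in A$, the \emph{Bouligand tangent cone} $\T(A,a)$ consists of the limits of sequences $h_n$ such that $a+t_nh_n\in A$ for some $t_n\downarrow0$. It is a closed cone, and it contains $A-a$ if $A$ is convex. If a lower semicontinuous function $\varphi$ is finite at $x$, its \emph{lower Hadamard directional derivative} is
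\[
\varphi'_H(x;h)=\liminf_{t\downarrow0,\ h'\to h}\frac{\varphi(x+th')-\varphi(x)}t,
\]
and
\begin{equation}\label{epi}
\T\big(\epi\varphi,(x,\varphi(x))\big)=\epi\varphi'_H(x;\cdot).
\end{equation}
A proper lower semicontinuous convex function $f$ is locally Lipschitz on $\inte(\dom f)$. There $f'_H$ equals the usual directional derivative $\dd^+f$.

A \emph{gauge} is a continuous, concave, strictly increasing function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(0)=0$. Its right derivative $\theta'$ is positive and nonincreasing on $(0,\infty)$, and $\theta(s)=\int_0^s\theta'$. A gauge is subadditive, and $\theta(s)/s$ is nonincreasing and at least $\theta'(s)$. In particular, $\theta(Ns)\le N\theta(s)$ for $N\ge1$. Given a gauge $\omega$, a mapping $g$ is \emph{of class $C^{1,\omega}$ near $\bar x$} if, for some constant $c$,
\[
\|\nabla g(x)-\nabla g(x')\|\le c\,\omega(\|x-x'\|)\quad\text{for all $x,x'$ near $\bar x$.}
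\]

Let $\varphi:\X\to\R\cup\{+\infty\}$ be lower semicontinuous, $S_\varphi=\{\varphi\le0\}$ and $\bar x\in S_\varphi$. The inequality $\varphi(x)\le0$ has a \emph{local $\theta$-error bound} at $\bar x$ if, for some $\tau>0$,
\begin{equation}\label{eb}
\dd(x,S_\varphi)\le\tau\,\theta(\varphi_+(x))\quad\text{for all $x$ near $\bar x$.}
\end{equation}
The infimum of these $\tau$ is the modulus $\tau_\theta(S_\varphi,\bar x)$, with $\inf\emptyset=+\infty$. For $\theta(s)=s$ we speak of a \emph{local error bound} and write $\tau(S_\varphi,\bar x)$.

We shall use the following two results.

\begin{lemma}[{\cite[Theorem 4.1]{SYZ}; see \cite[Lemma 2.1]{WTY}}]\label{proj}
Let $A\subseteq\X$ be nonempty and closed, $x\notin A$ and $\gamma\in(0,1)$. There is $a\in A$ with
\[
\gamma\|x-a\|\le\min\{\dd(x,A),\ \dd(x-a,\T(A,a))\}.
\]
\end{lemma}

If $\bar x\in A$, then $\|x-a\|\le\|x-\bar x\|/\gamma$. Thus $a\to\bar x$ as $x\to\bar x$ with $\gamma$ fixed.

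\begin{lemma}[{Robinson \cite{Rob}; see \cite[Theorem 2.87]{BS}}]\label{rob}
Let $G:\X\to\Y$ be $C^1$, let $E\subseteq\Y$ be closed and convex, and let $G(\bar x)\in E$. If $0\in\inte(G(\bar x)+\nabla G(\bar x)\X-E)$, then there is $\kappa>0$ such that $\dd(x,G^{-1}(E))\le\kappa\,\dd(G(x),E)$ for all $x$ near $\bar x$.
\end{lemma}

\section{Error bounds and the Shapiro first order contact property}

In this section we show that an error bound controls the tangent cones of the solution set. We begin with a notion from \cite{Sh}.

\begin{definition}
A closed set $A$ has the \emph{Shapiro first order contact property} (briefly, the Shapiro property) at $\bar a\in A$ if for each $\eps>0$ there is $\delta>0$ such that
\[
\dd(b-a,\T(A,a))\le\eps\|b-a\|\quad\text{for all }a,b\in A\cap\B(\bar a,\delta).
\]
\end{definition}

The first proposition passes a linear error bound to tangent cones with the same constant. Bounded difference quotients need not have cluster points, so we use an iteration of Lyusternik--Graves type in place of compactness.

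\begin{proposition}\label{inherit}
Let $\Gamma\subseteq\X\times\Y$ be closed, $A=\{x:(x,0)\in\Gamma\}$, $a\in A$ and $\tau>0$. Suppose that $\Gamma$ has the Shapiro property at $(a,0)$ and that $\dd(x,A)\le\tau\|y\|$ for all $(x,y)\in\Gamma$ near $(a,0)$. Then
\[
\dd(h,\T(A,a))\le\tau\|v\|\quad\text{for all }(h,v)\in\T(\Gamma,(a,0)).
\]
\end{proposition}

\begin{proof}
Write $\mathcal T=\T(\Gamma,(a,0))$ and let $(h,v)\in\mathcal T$. Take $t_n\downarrow0$ and $(h_n,v_n)\to(h,v)$ with $(a+t_nh_n,t_nv_n)\in\Gamma$. For large $n$ there is $k_n$ such that
\[
a+t_nk_n\in A,\qquad\|k_n-h_n\|\le\tau\|v_n\|+1/n.
\]
If $v=0$, then $k_n\to h$. Hence
\begin{equation}\label{kernel}
(h,0)\in\mathcal T\ \Longrightarrow\ h\in\T(A,a).
\end{equation}
For general $v$, the sequence $(k_n)$ is bounded and $(a+t_nk_n,0)\in\Gamma$. Since $\mathcal T$ is a cone, the Shapiro property gives $\dd((k_n,0),\mathcal T)\to0$. So for every $(h,v)\in\mathcal T$ and $\eps>0$ there is $(h',v')\in\mathcal T$ with $\|h'-h\|\le\tau\|v\|+\eps$ and $\|v'\|\le\eps$.

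Starting from $(h^0,v^0)=(h,v)$, we obtain $(h^j,v^j)\in\mathcal T$ with
\[
\|h^j-h^{j-1}\|\le\tau\|v^{j-1}\|+2^{-j}\eps,\qquad\|v^j\|\le2^{-j}\eps\qquad(j\ge1).
\]
By completeness, $h^j$ converges to some $h^\infty$ with $\|h^\infty-h\|\le\tau\|v\|+(\tau+1)\eps$. As $\mathcal T$ is closed, $(h^\infty,0)\in\mathcal T$, and \eqref{kernel} gives $h^\infty\in\T(A,a)$. Let $\eps\downarrow0$.
\end{proof}

The Shapiro property of an inverse image was proved under Robinson's condition in \cite{SA} and under metric regularity in \cite[Proposition 3.4]{WTY}. For a convex target set, metric subregularity suffices. The tangent cone equality below is well known (cf.\ \cite{DS}).

\begin{proposition}\label{preimage}
Let $G:\X\to\Y$ be $C^1$, let $E\subseteq\Y$ be closed and convex, and let $A=G^{-1}(E)$. Suppose that $\dd(x,A)\le\kappa\,\dd(G(x),E)$ on an open set $U$. Then at every $a\in A\cap U$ the set $A$ has the Shapiro property, and $\T(A,a)=\nabla G(a)^{-1}(\T(E,G(a)))$.
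\end{proposition}

\begin{proof}
Let $\Gamma=\{(x,y):G(x)-y\in E\}$. The $C^1$ involution $(x,y)\mapsto(x,G(x)-y)$ maps $\Gamma$ onto $\X\times E$. Therefore
\[
\T(\Gamma,(x,y))=\{(h,v):\nabla G(x)h-v\in\T(E,G(x)-y)\}.
\]
Put $\rho(x,x')=G(x')-G(x)-\nabla G(x)(x'-x)$, which is $o(\|x'-x\|)$ as $x,x'\to a$. If $(x,y),(x',y')\in\Gamma$, convexity of $E$ gives
\[
(x'-x,\ y'-y-\rho(x,x'))\in\T(\Gamma,(x,y)).
\]
So $\Gamma$ has the Shapiro property at $(a,0)$, and Proposition \ref{inherit} yields
\begin{equation}\label{linpre}
\dd(h,\T(A,a))\le\kappa\,\dd\big(\nabla G(a)h,\T(E,G(a))\big)\qquad(a\in A\cap U,\ h\in\X).
\end{equation}
This proves the inclusion $\supseteq$ between the cones. The other follows from differentiability. Finally, for $x,x'\in A\cap U$ we have $G(x')-G(x)\in\T(E,G(x))$, so \eqref{linpre} gives $\dd(x'-x,\T(A,x))\le\kappa\|\rho(x,x')\|$.
\end{proof}

We turn to nonlinear error bounds. For gauges $\theta$ and $\omega$, define
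\[
J(r)=\int_0^r\theta'(t\omega(t))\,\omega'(t)\,dt .
\]
The integrand is locally bounded on $(0,\infty)$. Hence either $J(r)=\infty$ for all $r>0$, or
\begin{equation}\label{D}\tag{D}
J(1)<\infty,
\end{equation}
in which case $J(r)\to0$ as $r\downarrow0$.

Let $\varphi=f\circ g$, with $f$ proper, lower semicontinuous and convex. Suppose that $g(\bar x)\in\inte(\dom f)$ and that $g$ is of class $C^{1,\omega}$ near $\bar x$. Consider the convex functions
\[
\ell_a(h)=f(g(a)+\nabla g(a)h).
\]
By the mean value inequality and the local Lipschitz continuity of $f$, there are $N\ge1$ and $\delta>0$ such that
\begin{equation}\label{model}
|\varphi(a+h)-\ell_a(h)|\le N\|h\|\,\omega(\|h\|)\qquad(\|a-\bar x\|<\delta,\ \|h\|<\delta).
\end{equation}

\begin{proposition}\label{contact}
In this setting, suppose that $\bar x\in S_\varphi$ and that \eqref{D} and \eqref{eb} hold. Then
\[
\dd(b-a,\T(S_\varphi,a))\le52N\tau\,\|b-a\|\,J(\|b-a\|)
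\]
for all $a,b\in S_\varphi$ near $\bar x$. In particular, $S_\varphi$ has the Shapiro property at $\bar x$.
\end{proposition}

The proof repeatedly shortens a chord of $S_\varphi$ and moves its endpoint back to the set. Related constructions with approximate midpoints occur in the theory of weakly convex sets \cite{BR,IL}. To reach the exact condition \eqref{D}, we halve the value of $\omega$ at each step instead of the length of the chord. The next lemma sums the resulting errors.

\begin{lemma}\label{sum}
Let $r_0>0$ and define $r_k\downarrow0$ by $\omega(r_k)=2^{-k}\omega(r_0)$. Then
\[
\sum_{k=0}^\infty\frac{\theta(r_k\omega(r_k))}{r_k}\le4J(r_0).
\]
In particular, $\theta(r\omega(r))\le4rJ(r)$ for all $r>0$.
\end{lemma}

\begin{proof}
Put $s_k=\omega(r_k)$. For $0<s\le s_0$, put $P(s)=s\,\omega^{-1}(s)$ and $\mu(s)=\theta(P(s))/P(s)$. The substitution $s=\omega(t)$ gives $J(r_0)=\int_0^{s_0}\theta'(P(s))\,ds$. Since $\omega^{-1}$ is convex and vanishes at $0$, we have $P(\xi s)\le\xi^2P(s)$ for $0<\xi\le1$. Thus
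\[
\mu(s)=\int_0^12\xi\,\theta'(\xi^2P(s))\,d\xi\le\int_0^12\xi\,\theta'(P(\xi s))\,d\xi .
\]
By Tonelli's theorem,
\[
\int_0^{s_0}\mu(s)\,ds\le2\int_0^1\!\int_0^{\xi s_0}\theta'(P(s))\,ds\,d\xi\le2J(r_0).
\]
The $k$th term of the series equals $s_k\mu(s_k)$. As $\mu$ is nonincreasing, this is at most $2\int_{s_{k+1}}^{s_k}\mu(s)\,ds$. Summation finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{contact}]
Decrease $\delta$ so that \eqref{eb} holds on $\B(\bar x,2\delta)$ and $52N\tau J(\delta)\le1$. Take distinct $a,b\in S_\varphi\cap\B(\bar x,\delta/4)$. Put $r_0=\|b-a\|<\delta/2$ and $h_0=(b-a)/r_0$, and define $r_k$ as in Lemma \ref{sum}. We construct $h_k$, $k\ge1$, such that
\begin{equation}\label{chords}
a+r_kh_k\in S_\varphi,\qquad\|h_k-h_{k-1}\|\le13N\tau\,\frac{\theta(r_k\omega(r_k))}{r_k}.
\end{equation}

Suppose that $h_0,\dots,h_k$ have been found. Lemma \ref{sum} gives $\|h_k\|\le1+52N\tau J(r_0)\le2$. Then $\ell_a(r_kh_k)\le4Nr_k\omega(r_k)$ by \eqref{model}. Since $\ell_a$ is convex and $\ell_a(0)\le0$,
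\[
\ell_a(r_{k+1}h_k)\le4Nr_{k+1}\omega(r_k)=8Nr_{k+1}\omega(r_{k+1}).
\]
A second use of \eqref{model} gives $\varphi(a+r_{k+1}h_k)\le12Nr_{k+1}\omega(r_{k+1})$. Consequently
\[
\dd(a+r_{k+1}h_k,S_\varphi)\le12N\tau\,\theta(r_{k+1}\omega(r_{k+1})),
\]
and $h_{k+1}$ can be chosen as in \eqref{chords}.

By Lemma \ref{sum} and completeness, $h_k$ converges to some $h$ with $\|h-h_0\|\le52N\tau J(r_0)$. By \eqref{chords}, $h\in\T(S_\varphi,a)$. Multiplication by $r_0$ gives the estimate.
\end{proof}

\section{Main results}

We first treat linear error bounds for a general inequality and then for a composite-convex one. After that we consider arbitrary gauges.

The first theorem belongs to the circle of ideas of \cite{SYZ} and \cite[Theorem 4.2]{WTY}. Compared with the latter, it requires the epigraphical Shapiro property at neighboring solutions too, but assumes nothing about the solution set. The proof of the upper estimate for the modulus follows \cite[Theorem 4.1(ii)]{WTY}.

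\begin{theorem}\label{general}
Let $\varphi:\X\to\R\cup\{+\infty\}$ be lower semicontinuous and $\bar x\in S_\varphi$. Suppose that $\epi\varphi_+$ has the Shapiro property at $(a,0)$ for all $a\in S_\varphi$ near $\bar x$. Then
\begin{equation}\label{genformula}
\tau(S_\varphi,\bar x)=\limsup_{a\to\bar x,\ a\in S_\varphi}\ee\big(\{h:(\varphi_+)'_H(a;h)\le1\},\ \T(S_\varphi,a)\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $\Gamma=\epi\varphi_+$, so that $S_\varphi=\{x:(x,0)\in\Gamma\}$. Denote the right side of \eqref{genformula} by $\eta$. By \eqref{epi}, the first set in the excess is $\{h:(h,1)\in\T(\Gamma,(a,0))\}$.

Suppose that a local error bound holds with constant $\tau$. Then $\dd(x,S_\varphi)\le\tau|r|$ for $(x,r)\in\Gamma$ with $x$ near $\bar x$. Proposition \ref{inherit} gives $\eta\le\tau$. Hence $\eta\le\tau(S_\varphi,\bar x)$.

Conversely, let $\eta<c<\infty$. If $(h,v)\in\T(\Gamma,(a,0))$, then $v\ge0$ and $(\varphi_+)'_H(a;h/v')\le1$ for every $v'>v$. Therefore, for $a\in S_\varphi$ near $\bar x$,
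\begin{equation}\label{coneeb}
\dd(h,\T(S_\varphi,a))\le cv\quad\text{for all }(h,v)\in\T(\Gamma,(a,0)).
\end{equation}
Fix $\gamma\in(0,1)$ and $\eps>0$ with $(1+c)\eps<\gamma$. Let $\|x-\bar x\|<\delta$ and $0<\varphi(x)<\delta$, and choose $a\in S_\varphi$ by Lemma \ref{proj}. If $\delta$ is small enough, then \eqref{coneeb} applies, and the Shapiro property at $(\bar x,0)$ provides $(h,v)\in\T(\Gamma,(a,0))$ with
\[
\|x-a-h\|+|\varphi(x)-v|\le\eps(\|x-a\|+\varphi(x)).
\]
It follows that
\[
\gamma\|x-a\|\le\|x-a-h\|+cv\le c\varphi(x)+(1+c)\eps(\|x-a\|+\varphi(x)),
\]
and so
\[
\dd(x,S_\varphi)\le\frac{c+(1+c)\eps}{\gamma-(1+c)\eps}\,\varphi(x).
\]
The last inequality is trivial when $\varphi(x)\ge\delta$ and $\|x-\bar x\|<c\delta$. Letting $\eps\downarrow0$, $\gamma\uparrow1$ and $c\downarrow\eta$, we obtain $\tau(S_\varphi,\bar x)\le\eta$.
\end{proof}

\emph{From now on, $g:\X\to\Y$ is $C^1$, the function $f:\Y\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $\varphi=f\circ g$.} Let $\cS$ be the solution set of
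\begin{equation}\label{ineq}
f(g(x))\le0,
\end{equation}
and let $\bar x\in\cS$. For $a\in\cS$ put
\[
C(a)=\{h:(f_+)'_H(g(a);\nabla g(a)h)\le1\},\qquad K(a)=\nabla g(a)^{-1}(\T(S_f,g(a))).
\]
To allow for infinite values of $f$, we use a metric qualification condition of the kind studied in \cite{IO}: for some $\kappa>0$,
\begin{equation}\label{Q}\tag{Q}
\dd((x,r),\epi\varphi_+)\le\kappa\,\dd((g(x),r),\epi f_+)\quad\text{for all $(x,r)$ near $(\bar x,0)$.}
\end{equation}

\begin{theorem}\label{linear}
Condition \eqref{Q} holds whenever
\begin{equation}\label{RCQ}
0\in\inte\big(g(\bar x)+\nabla g(\bar x)\X-\dom f\big),
\end{equation}
and in particular under either one of {\rm(H1)} and {\rm(H2)}. Under \eqref{Q} the following statements hold.
\begin{itemize}
\item[\rm(i)] $\displaystyle\tau(\cS,\bar x)=\limsup_{a\to\bar x,\ a\in\cS}\ee(C(a),\T(\cS,a))$.
\item[\rm(ii)] Inequality \eqref{ineq} has a local error bound at $\bar x$ if and only if the Abadie condition $\T(\cS,a)=K(a)$ holds for all $a\in\cS$ near $\bar x$ and
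\[
\limsup_{a\to\bar x,\ a\in\cS}\ee(C(a),K(a))<\infty.
\]
In that case this upper limit equals $\tau(\cS,\bar x)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $G(x,r)=(g(x),r)$ and $E=\epi f_+$. Then $\epi\varphi_+=G^{-1}(E)$ and
\[
G(\bar x,0)+\nabla G(\bar x,0)(\X\times\R)-E=\big(g(\bar x)+\nabla g(\bar x)\X-\dom f\big)\times\R .
\]
So \eqref{RCQ} implies \eqref{Q} by Lemma \ref{rob}. Each of (H1) and (H2) implies \eqref{RCQ}.

Assume \eqref{Q}. By Proposition \ref{preimage} and \eqref{epi}, for $a\in\cS$ near $\bar x$ the set $\epi\varphi_+$ has the Shapiro property at $(a,0)$, and
\[
(\varphi_+)'_H(a;h)=(f_+)'_H(g(a);\nabla g(a)h)\qquad(h\in\X).
\]
Now (i) follows from Theorem \ref{general}.

Differentiability gives $\T(\cS,a)\subseteq K(a)$, and $S_f\times\{0\}\subseteq E$ gives $K(a)\subseteq C(a)$. If the first inclusion is strict, then $\ee(C(a),\T(\cS,a))=\infty$, because both sets in that inclusion are closed cones. Thus (ii) follows from (i).
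\end{proof}

\begin{remark}
Assume (H2). Interior points of $\cS$ contribute zero to the upper limits. At $a\in\bd\cS$ near $\bar x$, continuity gives $f(g(a))=0$, and hence $C(a)=\{h:\dd^+f(g(a),\nabla g(a)h)\le1\}$. So the upper limit in (ii) is the right side of \eqref{old}. If (H1) holds as well, the Abadie condition follows from Lemma \ref{rob} and Proposition \ref{preimage} with $G=g$ and $E=S_f$. Theorem \ref{linear} therefore contains \cite[Theorems 4.4 and 4.5]{WTY}. For $\X=\R^n$ and continuous $f$, the inequality $\ge$ in (i) is already implicit in the proof of \cite[Theorem 3.1]{LMY}.
\end{remark}

We now consider an arbitrary gauge $\theta$. For $a\in\cS$ and $t>0$, the role of $C(a)$ is played by the convex set
\[
C_\theta(a,t)=\big\{h\in\X:\theta\big([f(g(a)+t\nabla g(a)h)]_+\big)\le t\big\}.
\]
For $\theta(s)=s^q$ it is the set where the quotient $f(g(a)+t\nabla g(a)h)/t^{1/q}$ is at most $1$. For $M>0$ define
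\[
\eta_\theta(M)=\limsup_{\substack{a\to\bar x,\ a\in\cS\\ t\downarrow0}}\ee\big(C_\theta(a,t)\cap M\B_\X,\ \T(\cS,a)\big),
\]
where the upper limit is taken jointly in $(a,t)$.

\begin{theorem}\label{nonlinear}
Let $\theta$ and $\omega$ be gauges satisfying \eqref{D}. Suppose that $g(\bar x)\in\inte(\dom f)$ and that $g$ is of class $C^{1,\omega}$ near $\bar x$. Then
\begin{equation}\label{formula}
\eta_\theta(M)=\min\{M,\tau_\theta(\cS,\bar x)\}\quad\text{for every }M>0.
\end{equation}
Consequently, \eqref{ineq} has a local $\theta$-error bound at $\bar x$ if and only if $\eta_\theta(M)<M$ for some $M>0$, and
\[
\tau_\theta(\cS,\bar x)=\sup_{M>0}\eta_\theta(M).
\]
\end{theorem}

\begin{proof}
By \eqref{model}, subadditivity of $\theta$ and Lemma \ref{sum},
\begin{equation}\label{close}
\big|\theta(\varphi_+(a+h))-\theta([\ell_a(h)]_+)\big|\le4N\|h\|J(\|h\|)
\end{equation}
for $a$ near $\bar x$ and $h$ near $0$.

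We first prove the inequality $\le$ in \eqref{formula}. Since $0\in\T(\cS,a)$, we have $\eta_\theta(M)\le M$. Let $\tau$ satisfy \eqref{eb} and let $\eps>0$. The following estimates hold uniformly in $h\in C_\theta(a,t)\cap M\B_\X$, once $a\in\cS$ is close to $\bar x$ and $t$ is small. By \eqref{close},
\[
\dd(a+th,\cS)\le\tau t\big(1+4NMJ(Mt)\big)<(\tau+\eps)t.
\]
Choose $b\in\cS$ with $\|a+th-b\|\le(\tau+\eps)t$. Then $\|b-a\|\le(M+\tau+\eps)t$, and Proposition \ref{contact} gives $\dd(b-a,\T(\cS,a))\le\eps t$. Hence $\dd(h,\T(\cS,a))\le\tau+2\eps$. This shows that $\eta_\theta(M)\le\tau_\theta(\cS,\bar x)$.

For the reverse inequality we may assume $\eta_\theta(M)<M$. Fix $c\in(\eta_\theta(M),M)$ and $\gamma\in(c/M,1)$. Given $x\notin\cS$, choose $a\in\cS$ by Lemma \ref{proj}, and put
\[
t=\gamma\|x-a\|/c,\qquad h=(x-a)/t.
\]
Then $\|h\|=c/\gamma<M$ and $\dd(h,\T(\cS,a))\ge\gamma\|h\|=c$. As $x\to\bar x$ we have $a\to\bar x$ and $t\to0$. Since $c>\eta_\theta(M)$, it follows that $h\notin C_\theta(a,t)$ for $x$ near $\bar x$. In other words, $\theta([\ell_a(x-a)]_+)>t$. By \eqref{close},
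\[
\theta(\varphi_+(x))\ge\big(\gamma/c-4NJ(\|x-a\|)\big)\|x-a\| .
\]
Since $\|x-a\|\ge\dd(x,\cS)$ and $J(\|x-a\|)\to0$, we obtain $\tau_\theta(\cS,\bar x)\le c/\gamma$. Let $\gamma\uparrow1$ and $c\downarrow\eta_\theta(M)$.
\end{proof}

The next theorem shows that \eqref{D} is necessary, for every pair of gauges, both in Theorem \ref{nonlinear} and in Proposition \ref{contact}. In it, $\R^2$ and $\R^3$ carry the Euclidean norm.

\begin{theorem}\label{sharp}
Let $\theta$ and $\omega$ be gauges with $J(1)=\infty$. There are a Lipschitz convex function $f:\R^3\to\R$ and a mapping $g:\R^2\to\R^3$ of class $C^{1,\omega}$ such that $\bar x=0\in\cS$ and
\[
\tau_\theta(\cS,0)<\infty,\qquad\eta_\theta(M)=M\quad\text{for every }M>0.
\]
Moreover, $\cS$ does not have the Shapiro property at $0$.
\end{theorem}

\begin{proof}
Near the origin, $\cS$ will be the epigraph of a function $u$ on $[0,\infty)$ whose slope oscillates between $-1$ and $1$.

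\emph{Step 1: auxiliary functions.} Put $\chi(t)=\theta'(t\omega(t))\omega'(t)$. Since $\int_0^\beta\chi=\infty$ for all $\beta>0$, we can choose successively $1=\beta_1>\alpha_1>\beta_2>\alpha_2>\dots>0$ with
\begin{equation}\label{blocks}
\int_{\alpha_n}^{\beta_n}\chi(t)\,dt=2,\qquad\beta_{n+1}\le\frac{\alpha_n}{n+1},\qquad\theta\big(\alpha_n\omega(\beta_{n+1})\big)\le\frac{\alpha_n}n .
\end{equation}
Let $m=\omega'$ on $I=\bigcup_n[\alpha_n,\beta_n]$ and $m=0$ elsewhere. For $x\in\R$ and $r>0$ define
\[
w(x)=\int_0^{x_+}(x-t)m(t)\,dt,\quad\Delta(r)=\int_0^rt\,m(t)\,dt,\quad\sigma(r)=\theta(\Delta(r)),\quad\lambda(r)=\frac{\Delta(r)}{\sigma(r)} .
\]
The function $w$ is convex and $C^1$, with $w(0)=w'(0)=0$. Subadditivity of $\omega$ gives $|w'(x)-w'(x')|\le\omega(|x-x'|)$. Also $0<\Delta(r)\le r\omega(r)$, and $\Delta,\sigma,\lambda$ are continuous and nondecreasing. We extend $\sigma$ continuously by $\sigma(0)=0$.

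Let $p$ be the locally absolutely continuous function on $(0,\infty)$ with $p(1)=1$ whose derivative is $(-1)^{n+1}\chi$ on $[\alpha_n,\beta_n]$ and $0$ outside $I$, almost everywhere. Then $|p|\le1$ and $p=(-1)^n$ on $[\beta_{n+1},\alpha_n]$. Since $\theta'$ is nonincreasing,
\begin{equation}\label{pprime}
|p'(t)|\le\theta'(\Delta(t))\,m(t)\quad\text{a.e.}
\end{equation}
Put $u(x)=\int_0^xp(t)\,dt$ for $x\ge0$.

\emph{Step 2: comparison of Taylor remainders.} For $x\ge0$ and $0<r\le1$ let
\[
R(x,r)=u(x)-u(r)-p(r)(x-r),\qquad W(x,r)=w(x)-w(r)-w'(r)(x-r).
\]
We claim that
\begin{equation}\label{compare}
\lambda(r)|R(x,r)|\le W(x,r).
\end{equation}
By continuity we may assume $x>0$. Then $R(x,r)=\int_r^x(x-t)p'(t)\,dt$ and $W(x,r)=\int_r^x(x-t)m(t)\,dt$. For $t\ge r$ we have $\theta'(\Delta(t))\le\theta'(\Delta(r))\le1/\lambda(r)$. Together with \eqref{pprime}, this proves \eqref{compare} for $x\ge r$.

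Let $x<r$. For $0<s<r$, \eqref{pprime} and $\lambda(r)\ge\lambda(s)$ give
\[
\lambda(r)\int_s^rt|p'(t)|\,dt\le\lambda(r)\big(\sigma(r)-\sigma(s)\big)\le\Delta(r)-\Delta(s)=\int_s^rt\,m(t)\,dt .
\]
Multiply by $x/s^2$ and integrate over $s\in(x,r)$. Since $t\int_x^txs^{-2}\,ds=t-x$, we get
\[
\lambda(r)\int_x^r(t-x)|p'(t)|\,dt\le\int_x^r(t-x)m(t)\,dt=W(x,r).
\]
This proves \eqref{compare}. The last integral also shows that $W(x,r)\le\Delta(r)$ for $0\le x\le r$.

\emph{Step 3: the inequality and its error bound.} Define $g(x,y)=(x,y,w(x))$, which is of class $C^{1,\omega}$, and
\begin{align*}
f_r(x,y,z)&=\lambda(r)\big(u(r)+p(r)(x-r)-y\big)+w(r)+w'(r)(x-r)-z,\\
f(x,y,z)&=\max\Big\{-x,\ \sup_{0<r\le1}f_r(x,y,z)\Big\}.
\end{align*}
The $f_r$ are affine with uniformly bounded coefficients. So $f$ is finite, convex and Lipschitz, and it is $1$-Lipschitz in $z$. For $x\ge0$ we have $f_r(g(x,y))=\lambda(r)(u(x)-y-R(x,r))-W(x,r)$, and \eqref{compare} gives
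\begin{equation}\label{sandwich}
\lambda(r)(u(x)-y)-2W(x,r)\le f_r(g(x,y))\le\lambda(r)(u(x)-y).
\end{equation}
Hence $\cS$ contains the closed set $A=\{(x,y):x\ge0,\ y\ge u(x)\}$, and $\varphi(0,0)=0$.

Let $0\le x\le1$ and $\rho:=u(x)-y\in(0,3\sigma(1)]$. We show that $\theta(\varphi_+(x,y))\ge\rho/3$.

Case 1: $\rho>3\sigma(x)$. Choose $r\in(x,1]$ with $3\sigma(r)=\rho$. By \eqref{sandwich}, $\varphi(x,y)\ge3\Delta(r)-2\Delta(r)=\Delta(r)$. Thus $\theta(\varphi_+(x,y))\ge\sigma(r)=\rho/3$.

Case 2: $\rho\le3\sigma(x)$. Then $x>0$, and \eqref{sandwich} with $r=x$ gives $\varphi(x,y)\ge\lambda(x)\rho\ge\frac{\rho}{3\sigma(x)}\Delta(x)$. Concavity of $\theta$ yields $\theta(\varphi_+(x,y))\ge\rho/3$.

Therefore $\dd((x,y),A)\le3\theta(\varphi_+(x,y))$ for $(x,y)$ near $0$ with $x\ge0$. Now let $(x,y)$ be near $0$ with $x<0$, and let $L$ be a local Lipschitz constant of $\varphi$. Then $|x|\le\varphi(x,y)\le1$ and $\varphi_+(0,y)\le(1+L)\varphi(x,y)$. So
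\[
\dd((x,y),A)\le|x|+3\theta(\varphi_+(0,y))\le\Big(\frac1{\theta(1)}+3(1+L)\Big)\theta(\varphi(x,y)).
\]
It follows that $\cS$ coincides with $A$ near $0$ and that $\tau_\theta(\cS,0)<\infty$.

\emph{Step 4: failure of the formula.} Put $b_n=(\alpha_n,u(\alpha_n))\in\cS$; these points tend to $0$. For large even $j$ we have $u'(\alpha_j)=1$ and
\[
\T(\cS,b_j)=H:=\{(h_1,h_2):h_2\ge h_1\}.
\]
For odd $n$ we have $|u(\alpha_n)+\alpha_n|\le2\beta_{n+1}$. By \eqref{blocks}, $b_n/\|b_n\|\to(1,-1)/\sqrt2$ along odd $n$, and so
\begin{equation}\label{angle}
\dd(b_n,H)/\|b_n\|\to1\qquad(n\text{ odd},\ n\to\infty).
\end{equation}
For fixed $n$, $b_n-b_j\to b_n$ as $j\to\infty$. Thus \eqref{angle} shows that the Shapiro property fails at $0$.

Fix $M>0$ and put $t_n=\|b_n\|/M\ge\alpha_n/M$. We have
\[
\ell_0(b_n)=f(\alpha_n,u(\alpha_n),0)\le\varphi(b_n)+w(\alpha_n)\le\alpha_n\omega(\beta_{n+1}).
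\]
By \eqref{blocks}, $\theta([\ell_0(b_n)]_+)<t_n$ for $n>M$. The function $a\mapsto\ell_a(b_n)$ is continuous. Hence for each odd $n>M$ and all sufficiently large even $j$,
\[
b_n/t_n\in C_\theta(b_j,t_n)\cap M\B_{\R^2}.
\]
By \eqref{angle}, $\dd(b_n/t_n,H)\to M$ along odd $n$. Therefore $\eta_\theta(M)=M$.
\end{proof}

For the usual gauges, the threshold takes a simple form.

\begin{corollary}\label{cases}
Fix gauges $\theta$ and $\omega$. Formula \eqref{formula} holds for all Banach spaces, all continuous convex $f$, all $\bar x\in\cS$ and all $g$ of class $C^{1,\omega}$ near $\bar x$ if and only if \eqref{D} holds. Moreover:
\begin{itemize}
\item[\rm(i)] For $\theta(s)=s$, condition \eqref{D} holds for every $\omega$.
\item[\rm(ii)] For $\theta(s)=s^q$ with $0<q<1$, it is equivalent to $\int_0^1\omega(t)^qt^{q-2}\,dt<\infty$. When $\omega(t)=t^\nu$ with $0<\nu\le1$, this means $q(1+\nu)>1$.
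\item[\rm(iii)] If $\theta(s)=s\log(1/s)$ near $0$, it is equivalent to the Dini condition $\int_0^1\omega(t)t^{-1}\,dt<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
The first assertion combines Theorems \ref{nonlinear} and \ref{sharp}. In (i), $J=\omega$. In (ii), Tonelli's theorem gives
\[
J(1)=\int_0^1t^{q-1}(\omega^q)'(t)\,dt=\omega(1)^q+(1-q)\int_0^1\omega(t)^qt^{q-2}\,dt .
\]
In (iii), the bounds $\omega(1)t^2\le t\omega(t)\le\omega(1)t$ on $(0,1]$ show that $\theta'(t\omega(t))$ is comparable to $\log(1/t)$ near $0$. Finally, $\int_0^1\log(1/t)\omega'(t)\,dt=\int_0^1\omega(t)t^{-1}\,dt$.
\end{proof}

We end with three examples. The first applies Theorem \ref{linear} where (H1) fails. The other two show that \eqref{Q} and the ball $M\B_\X$ cannot be omitted.

\begin{example}
Let $\X=\Y$ be the algebra of bounded operators on a Hilbert space, $f=\|\cdot\|$ and $g(x)=x^2-x$. Then $\cS$ is the set of idempotents. Let $\bar x\ne0,1$ be an orthogonal projection. For $a\in\cS$,
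\[
\nabla g(a)h=aha-(1-a)h(1-a).
\]
This operator commutes with $a$, so $\nabla g(\bar x)$ is not surjective. If $h\in K(a)=\ker\nabla g(a)$ and $z=ha-ah$, the curve $e^{tz}ae^{-tz}$ lies in $\cS$ and has derivative $h$ at $t=0$. So the Abadie condition holds. For every $h$,
\[
\dd(h,K(a))\le\|aha+(1-a)h(1-a)\|=\|(2a-1)\nabla g(a)h\|.
\]
Hence $\ee(C(a),K(a))\le\|2a-1\|$, which tends to $1$ as $a\to\bar x$. On the other hand, $\bar x\in C(\bar x)$ and $\|\bar x-k\|\ge\|\bar x(\bar x-k)\bar x\|=1$ for all $k\in K(\bar x)$. Theorem \ref{linear} gives $\tau(\cS,\bar x)=1$.
\end{example}

\begin{example}
Let $g(x)=(x^4\sin(1/x),\,x^4\sin(2/x))$ on $\R$, with $g(0)=0$, and let $\bar x=0$. Let $f(y_1,y_2)=|y_1|$ if $y_2=0$, and $f=+\infty$ otherwise. Then $\cS=\{0\}\cup\{1/(k\pi):k\in\mathbb Z\setminus\{0\}\}$. We have $\T(\cS,0)=\R$ and $C(a)=\{0\}$ for $a\in\cS\setminus\{0\}$, so the upper limit in Theorem \ref{linear}(i) is zero. However, at $x_k=2/((2k+1)\pi)$ we have $\varphi(x_k)=x_k^4$ and $\dd(x_k,\cS)/x_k^2\to\pi/2$. Thus $\tau(\cS,0)=\infty$.
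\end{example}

\begin{example}
Let $g$ be the identity of $\R^2$, $f(x,y)=\sqrt{x^2+y^2}-x$, $\bar x=(1,0)$ and $\theta(s)=\sqrt s$. Then $\cS=[0,\infty)\times\{0\}$ and $\tau_\theta(\cS,\bar x)=\sqrt2$. For each $t>0$, the set $\{f\le t^2\}$ contains points with arbitrarily large $|y|$. Hence $\ee(C_\theta(a,t),\T(\cS,a))=\infty$ for all $a\in\cS$.
\end{example}

\section{Conclusions}

Metric regularity of the inner mapping is not needed for a primal description of error bounds of composite-convex inequalities. For linear error bounds, the modulus is an upper limit of excesses beyond tangent cones under condition \eqref{Q}, which is automatic when $f$ is continuous at $g(\bar x)$. For such $f$, an arbitrary gauge $\theta$ and the class of $C^{1,\omega}$ inner mappings, condition \eqref{D} is necessary and sufficient for the primal formula \eqref{formula}. The same condition decides whether a $\theta$-error bound forces the Shapiro property of the solution set. We have not treated nonlinear error bounds when $g(\bar x)$ lies on the boundary of $\dom f$.

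\end{document}
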